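# Ball Action Sets Beyond Linearity: Which Links Can Be Learned Without Seeing the States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Jia, Madeka and Foster showed that reinforcement learning with a linear $Q^*$-function and ball action sets has polynomial sample complexity, even when each trajectory reveals only its action sets and its total reward. We show that this guarantee extends to no other generalized linear model. For every smooth increasing link that is not affine, including the logistic link, learning to constant accuracy takes $\exp(\Omega(\sqrt{dH}))$ trajectories in dimension $d$ and horizon $H$, for all $2\le d\le H$. The bound holds when all states of a step share one known ball, and in that setting we match it with an $\exp(\mathcal O(\sqrt{dH}))$ algorithm. We also determine the effect of richer feedback. If the individual rewards are revealed, exactly the affine and exponential links have polynomial sample complexity. If the states are revealed too, all smooth increasing links do.

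**Keywords:** Markov Decision Process, Generalized Linear Model, Lower Bound

## 1 Introduction

Linearity of the optimal action-value function does not by itself make Reinforcement Learning (RL) sample-efficient (Weisz et al., 2021). Jia et al. (2023) found that it does when the features available at each state form a Euclidean ball. Their BallRL algorithms use $\tilde{\mathcal O}(H^3d^2/\epsilon^2)$ trajectories when the radius depends only on the step, and $\tilde{\mathcal O}(H^5d^3/\epsilon^3)$ when it depends on the state and the parameters have a common norm. These algorithms need remarkably little feedback, as they never see a state or an individual reward.

We ask whether such a guarantee is possible when $Q_h^*(s,a)=\sigma(\langle\varphi(s,a),\theta_h^*\rangle)$ for a known increasing link $\sigma$. There are good reasons to expect so. In bandits, and in RL under closure assumptions, a link costs only a factor that depends on the range of its slope (Filippi et al., 2010; Wang et al., 2021a). Moreover, with ball action sets the link does not change the form of the optimal policy, which always moves in the direction $\theta_h^*$.

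Our main result is that the guarantee nevertheless fails for every non-affine link, already in dimension two. This is part of a complete classification, shown below for $2\le d\le H$ and a small constant accuracy.

| The learner sees the action sets and | Affine link | Exponential link | Any other link |
|---|---|---|---|
| the total reward | polynomial (BallRL) | $e^{\Theta(\sqrt{dH})}$ | $e^{\Theta(\sqrt{dH})}$ |
| each reward | polynomial | polynomial | $e^{\Theta(\sqrt{dH})}$ |
| each reward and each state | polynomial | polynomial | polynomial |

The entries $e^{\Theta(\sqrt{dH})}$ are matching bounds for radii that depend only on the step. The polynomial entries, and of course the lower bounds, also hold when radii may depend on the state.

### 1.1 Organization of the Paper

Section 2 defines the problem and Section 3 discusses earlier work. Section 4 states the classification and then presents the lower bound, the matching algorithm and the polynomial cases. Section 5 concludes. The proofs are in the appendices.

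### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $B_2(\rho)$ for the centered ball of radius $\rho$ in $\mathbb R^d$. We use the convention $\operatorname{sgn}(0)=1$. The positive constants $c$ and $C$, and those hidden in asymptotic notation, depend only on the link and on the bound $\Lambda$ defined below.

## 2 Background

### 2.1 Preliminaries

We consider MDPs with horizon $H$ and disjoint sets of states for the different steps. At step $h$, an action $a_h\in\mathcal A(s_h)$ yields a reward $R_h$ with mean $r(s_h,a_h)$. Let $J(\pi)=\mathbb E^\pi[\sum_hR_h]$ and $J^*=\sup_\pi J(\pi)$. A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$.

The *gap* at step $h$ is $G_h=V_h^*(s_h)-Q_h^*(s_h,a_h)$. Telescoping the Bellman equation gives, for every policy,

$$
Q_h^*(s_h,a_h)=\mathbb E^\pi\Big[\sum_{j\ge h}R_j+\sum_{j>h}G_j\,\Big|\,\text{history up to }(s_h,a_h)\Big],\qquad J^*-J(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^HG_h\Big].\tag{1}
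$$

### 2.2 Our problem setting

A *link* is a twice continuously differentiable function $\sigma:\mathbb R\to\mathbb R$ with $\sigma'>0$ that takes the value $1/2$. The last condition is only a normalization, since a constant can be added to $\sigma$ and to the final reward. A link is *affine* if $\sigma(z)=b_0+bz$, and *exponential* if $\sigma(z)=b_0+b_1e^{bz}$.

**Assumption 1 (Generalized Linear $Q^*$ with Ball Action Sets).** Each state has action set $\mathcal A(s)=B_2(\rho(s))$. For a known link $\sigma$, a known map $\varphi$ and unknown $\theta_1^*,\dots,\theta_H^*\in\mathbb R^d$,
$$Q_h^*(s,a)=\sigma(\langle\varphi(s)+a,\theta_h^*\rangle).$$

**Assumption 2 (Boundedness).** Every state satisfies $\|\varphi(s)\|+\rho(s)\le1$, and every trajectory satisfies $\sum_h\rho(s_h)\le1$. For a known $\Lambda\ge1$, we have $|R_h|\le\Lambda$ and $\|\theta_1^*\|=\dots=\|\theta_H^*\|=\Theta\le\Lambda$.

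Let $\mathcal C(\sigma,\Lambda)$ be the class of these MDPs. An MDP has *identical action sets* if $\rho(s)=\rho_h$ for all states of step $h$. Jia et al. (2023) take $\sigma(z)=z$ and normalize by $\Theta\le1$ and $\sum_hR_h\in[0,1]$. We return to their normalization after Theorem 2.

**Definition 1 (Feedback Models).** In each round the learner chooses a policy, and one trajectory is sampled from it. The learner observes the action sets along the trajectory, together with:

1. the sum $\sum_hR_h$, under *trajectory feedback*;
2. the rewards $R_1,\dots,R_H$, under *per-step feedback*;
3. all states, actions and rewards, under *full feedback*.

The first model is the trajectory learning setting of Jia et al. (2023). In all three models, a policy may depend arbitrarily on the current state and its features.

**Definition 2 (Tractable Link).** A link $\sigma$ is *tractable* in a feedback model if, for every fixed $\Lambda$, some learner finds an $\epsilon$-optimal policy with probability at least $1-\delta$ in every MDP of $\mathcal C(\sigma,\Lambda)$, using $\mathrm{poly}(d,H,1/\epsilon,\log(1/\delta))$ trajectories.

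We write $\ell$ and $L$ for the minimum and maximum of $\sigma'$ on $[-\Lambda,\Lambda]$, and set $\kappa=L/\ell$.

## 3 Related Literature

Weisz et al. (2021) and Wang et al. (2021b) prove lower bounds exponential in $\min\{d,H\}$ for linear $Q^*$. They hide a good action among many nearly orthogonal ones. Their action sets are not balls, and their bounds do not grow with $H$ when $d$ is fixed. We borrow from Weisz et al. the idea of shrinking the signal geometrically along the horizon. On the positive side, Du et al. (2021) give a polynomial bound when $Q^*$ and $V^*$ are both linear. After lifting to monomials, this covers polynomial links under full feedback.

Efroni et al. (2021) study RL from total rewards with observed states. In that model, Chen et al. (2025) prove the lower bound closest to ours. They give a two-step problem with well-conditioned generalized linear rewards that needs $e^{\Omega(d)}$ trajectories, although it is easy with per-step rewards. It uses two purpose-built links, one with a kink, which cancel when the rewards are added. Our bound applies to any given non-affine link, used at all steps. It holds in dimension two, persists under per-step feedback unless the link is exponential, and has the optimal exponent for $d\le H$.

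Zhuo et al. (2026) study finite MDPs under fully bandit feedback, and prove a lower bound by hiding one rewarding path. Our instances have much more structure: the suboptimality of a fixed action sequence is within a factor $\kappa$ of an affine function of that sequence. They are thus closer to convex optimization with multiplicative oracle errors, for which Singer and Vondrák (2015) prove exponential lower bounds. The difference is that our errors must be produced causally by an MDP. This is why the exponent is $\sqrt{dH}$ although there are $dH$ unknowns.

## 4 The Classification of Links

**Theorem 1.** *A link is tractable under trajectory feedback if and only if it is affine. It is tractable under per-step feedback if and only if it is affine or exponential. Every link is tractable under full feedback.*

This follows from Theorems 2 and 5 below.

### 4.1 The Lower Bound

#### 4.1.1 Intuition and key ideas

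**The Slope Is a Hidden Radius.** For a small ball, the gap is approximately $\sigma'(z)(\rho\Theta-\langle a,\theta_h^*\rangle)$, where $z=\langle\varphi(s),\theta_h^*\rangle$. BallRL can correct for changes in $\rho$ because it observes them. The factor $\sigma'(z)$ has the same effect as a change of radius, but it is not observed.

**Repaying a Debt.** Our MDP stores in its state a *debt*, which is the accumulated gap minus a prescribed amount. When the debt is positive, the MDP moves to states of low slope, where gaps are smaller. When the debt is negative, it moves to states of high slope. The parameters of different steps are independent, so a policy is unlikely to play well for long enough to overcome this correction.

**Two Ways to Leak Information.** The radii shrink by a constant factor every $m$ steps, and the debt shrinks with them. The final debt is therefore $e^{-\Omega(H/m)}$, unless the policy overcomes the correction, which has probability $e^{-\Omega(dm)}$. Balancing the two gives $m\approx\sqrt{H/d}$.

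**Hiding from Individual Rewards.** Changing the slope usually changes the value, and individual rewards would reveal this. We therefore switch between two distributions of $z$ with the same mean of $\sigma$ and different means of $\sigma'$. Such a pair exists unless $\sigma'$ is an affine function of $\sigma$, that is, unless the link is affine or exponential.

#### 4.1.2 Sample Complexity

**Theorem 2.** *Suppose that either*

*(a) $\sigma$ is not affine and the learner has trajectory feedback, or*

*(b) $\sigma$ is neither affine nor exponential and the learner has per-step feedback.*

*There are $\Lambda,\epsilon_0,c,H_0>0$, depending only on $\sigma$, such that the following holds for all $d\ge2$ and $H\ge H_0$. Any learner that finds an $\epsilon_0$-optimal policy with probability at least $1/2$, in every MDP of $\mathcal C(\sigma,\Lambda)$ with identical action sets, needs at least*
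$$\exp\big(c\min\{H,\sqrt{dH}\}\big)$$
*trajectories in the worst case. In case (a), the hard MDPs have deterministic transitions and total reward in $\{0,1\}$.*

The proof is in Appendix A.

**Remark.** In case (a), the only departure from the normalization of Jia et al. (2023) is that $\Theta$ is a constant larger than $1$. This constant can be absorbed into the link. For example, apply the theorem to $z+\eta\tanh z$, divide the parameters and rewards by $\Theta$, and add $1/2$ to the last reward. For every $\eta>0$, this gives a hard link with $1\le\sigma'\le1+\eta$ under exactly their normalization.

For the logistic link, a superpolynomial bound holds without any rescaling.

**Proposition 3.** *Let $\sigma(z)=1/(1+e^{-z})$, $d=1$ and $\Theta=1$. Under trajectory feedback, learning to a small absolute constant accuracy needs $\exp(\Omega(\sqrt H))$ trajectories, even with identical action sets and total reward in $\{0,1\}$.*

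### 4.2 A Matching Upper Bound

#### 4.2.1 Intuition and key ideas

An action cannot affect earlier gaps, so we learn blocks of $m$ steps from the last to the first. A block can be searched at cost $e^{\mathcal O(dm)}$, until its loss is a constant multiple of the loss left in the later blocks. The errors then grow by a factor $e^{\mathcal O(H/m)}$ in total. This is the same trade-off as in the lower bound.

#### 4.2.2 Algorithm and Sample Complexity

**Algorithm 1 (Backward Block Search).** Read the radii from one trajectory. Set
$$m=\lceil\sqrt{H/d}\,\rceil,\qquad B=\lceil H/m\rceil,\qquad t=\frac1{13\kappa},\qquad T_i=\frac\epsilon\kappa(14\kappa)^{i-B}.$$
Split the steps into intervals $I_1,\dots,I_B$ of length at most $m$, numbered from last to first. For $i=1,\dots,B$:

1. Let $P=\prod_{h\in I_i}B_2(\rho_h)$ and $M=2\ell\Lambda$. Let $f(x)$ be the value of playing $0$ before $I_i$, playing $x$ on $I_i$, and playing the actions already fixed after $I_i$.
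2. While $tM>T_{i-1}$:
   - Draw $N$ independent uniform points of $P$, relative to its affine hull. Estimate $f$ at each to within $M/26$.
   - Let $W$ be the convex hull of the points whose estimates are within $3M/13$ of the best estimate.
   - Replace $P$ by $\{x\in P:((1-t)x+tP)\cap W\ne\emptyset\}$, and halve $M$.
3. Fix any point of $P$ as the actions on $I_i$.

Output the resulting action sequence.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$. For a suitable $N$, in every MDP of $\mathcal C(\sigma,\Lambda)$ with identical action sets, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It needs only trajectory feedback, and uses at most*
$$\exp\big(C(d+\sqrt{dH})\big)\,\epsilon^{-2}\log^3\frac{2}{\epsilon\delta}$$
*trajectories.*

The proof is in Appendix B. For $2\le d\le H$, the exponents in Theorems 2 and 4 agree up to a constant factor.

### 4.3 The Tractable Cases

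#### 4.3.1 Intuition and key ideas

As in DiffR-BallRL (Jia et al., 2023), we guess $\Theta$ on a grid, perturb the action at one step, and play zero afterwards. It then suffices to build a nearly unbiased estimate $Y$ of $Q_h^*$ from the rest of the trajectory. The spherical estimator of Flaxman et al. (2005) turns $Y$ into a vector parallel to $\theta_h^*$.

For an affine link, $V^*(s)$ is obtained from $Q^*(s,0)$ by adding a known multiple of $\rho(s)$. For an exponential link, it is obtained by a known rescaling about $b_0$, so it suffices to reweight the individual rewards. The same property of the exponential underlies risk-sensitive dynamic programming (Howard and Matheson, 1972).

For a general link we must estimate the later gaps from the states. An error in $\langle\varphi(s),\theta_j^*\rangle$ enters the gap multiplied by $\mathcal O(\rho(s))$, and the radii sum to at most one. The total amplification of errors is therefore constant. We prove this using exponentially weighted norms, as is done for backward stochastic differential equations (El Karoui et al., 1997).

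#### 4.3.2 Algorithm and Sample Complexity

**Algorithm 2 (Forward Direction Search).** For each $\xi\in\{0,\eta,2\eta,\dots\}\cap[0,\Lambda]$, build a candidate policy by doing the following for $h=1,\dots,H$:

1. Collect trajectories, each with a fresh uniform unit vector $u$. Play $\rho(s_j)\hat u_j$ at steps $j<h$, play $\rho(s_h)u$ at step $h$, and play $0$ afterwards.
2. Let $\hat v$ be the empirical mean of $d\,Yu$, where $Y$ is the statistic defined in Lemma 9.
3. Let $\hat u_h$ be a unit vector maximizing $\langle\cdot,\hat v\rangle$.

The candidate plays $\rho(s_h)\hat u_h$ at each step. Estimate the value of every candidate to within $\epsilon/4$, and output the best.

**Theorem 5.** *For a suitable $\eta$, Algorithm 2 finds an $\epsilon$-optimal policy with probability at least $1-\delta$ in every MDP of $\mathcal C(\sigma,\Lambda)$, using $\mathrm{poly}(d,H,1/\epsilon,\log(1/\delta))$ trajectories. It uses trajectory feedback if $\sigma$ is affine, per-step feedback if $\sigma$ is exponential, and full feedback otherwise.*

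The proof is in Appendix C. The affine case is due to Jia et al. (2023), and is included because our normalization differs from theirs.

## 5 Conclusion

Ball action sets allow efficient learning for every link when the learner sees the states and rewards. That BallRL needs only the total reward is a property of affine links alone. For any other link, with identical action sets and $2\le d\le H$, this restriction costs $\exp(\Theta(\sqrt{dH}))$ trajectories.

Our hard instances use instantaneous rewards of both signs, as the model of Jia et al. (2023) allows. In case (b), the individual rewards are bounded but their sum is not confined to $[0,1]$. We do not know the complexity when rewards are nonnegative and sum to at most one. We also leave open the exact exponent for $d>H$ and for state-dependent radii. Finally, our result for general links bounds the number of samples, and we have not analyzed its running time.

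## Appendix A. Proofs of Theorem 2 and Proposition 3

We first construct the hard MDPs. Lemma 6 then shows that their final debt is small, and Lemma 7 shows that the feedback reveals little when the final debt is small.

**Two Distributions.** There are finitely supported distributions $\nu_+,\nu_-$ on $\mathbb R$ and numbers $\mu,\gamma>0$ with
$$\int\sigma'\,d\nu_\pm=\mu\pm4\gamma,$$
such that both are point masses in case (a), and $\int\sigma\,d\nu_+=\int\sigma\,d\nu_-=:\bar v$ in case (b).

In case (a), take two points with different slopes. In case (b), the curve $z\mapsto(\sigma(z),\sigma'(z))$ lies on no line. Indeed, a vertical line is impossible, and the equation $\sigma'=b\sigma+b'$ has only affine and exponential solutions. Choose $x_1<x_2<x_3$ whose images on the curve are not collinear. Take the point mass at $x_2$, and the mixture of $x_1$ and $x_3$ under which $\sigma$ has mean $\sigma(x_2)$. These two distributions have different means of $\sigma'$.

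For real $D$, let $\nu_D=\nu_-$ if $D\ge0$ and $\nu_D=\nu_+$ otherwise. Thus $\int\sigma'd\nu_D=\mu-4\gamma\operatorname{sgn}(D)$.

**Constants.** Let $z_0=\sigma^{-1}(1/2)$, and let $Z$ consist of $z_0$ and the supports of $\nu_\pm$. Set
$$A=2\big(1+\max_{z\in Z}|z|\big),\qquad S=\max_{[-A,A]}\sigma',\qquad\Theta=\frac{AS}\gamma,\qquad\Lambda=\max\Big\{\Theta,\,1+2\max_{z\in Z}|\sigma(z)|\Big\}.$$
Since $\sigma'>0$, we have $\mu>4\gamma$. Hence $S>8\gamma$ and $\Theta>8A\ge16$.

By continuity, we can fix $\tau\in(0,1]$ with $S\tau\le1/16$ and the following property. For all $z\in Z$ and $|D|\le4S\tau$, the number $y(D,z)=\sigma^{-1}(\sigma(z)-D)$ is defined, and
$$|x-z|\le1\quad\text{and}\quad|\sigma'(x)-\sigma'(z)|\le\gamma\qquad\text{for all }x\in[y(D,z)-2\tau,\;y(D,z)].\tag2$$
All these constants depend only on $\sigma$. Now put
$$k=d-1,\qquad m=\max\Big\{\frac{32S}\gamma,\sqrt{\frac Hk}\Big\},\qquad q=\frac m{m+1},\qquad c_h=\frac\tau m\,q^{h-1},\qquad\rho_h=\frac{c_h}\Theta.$$
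Then $c_h\le\tau$, $\sum_hc_h\le2\tau$ and $q^m\le1/2$. We take $H_0$ large enough that $m\le H-1$.

**Parameters, States and Features.** The instances are indexed by $w=(w_1,\dots,w_H)$ with $w_h\in\{\pm k^{-1/2}\}^k$. The parameters are
$$\theta_h^*=\big(A,\ \sqrt{\Theta^2-A^2}\,w_h\big),$$
and each has norm $\Theta$. The states of step $h$ are the triples $s=(h,D,z)$ with $z\in Z$ and $|D|\le2S\sum_{j<h}c_j$. The initial state is $s_1=(1,0,z_0)$. With $\mathbf e_1$ the first basis vector, let
$$\mathcal A(s)=B_2(\rho_h),\qquad\varphi(s)=\frac{y(D,z)-c_h}A\,\mathbf e_1.$$
The states, action sets and features do not depend on $w$. By (2) we have $\|\varphi(s)\|\le1/2$, and also $\sum_h\rho_h\le1/8$.

Define $Q_h(s,a)=\sigma(\langle\varphi(s)+a,\theta_h^*\rangle)$. Its maximum over $a$ is
$$V_h(s)=\sigma(y(D,z))=\sigma(z)-D.$$
Write $G=V_h(s)-Q_h(s,a)$.

**Transitions.** Let $K(s)=\sigma'(z)+4\gamma\operatorname{sgn}(D)$. For every $D$, the mean of $K$ under $z\sim\nu_D$ is $\mu$. After action $a$, the new debt is
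$$D'=D+G-c_hK(s).$$
For $h<H$, the next state is $(h+1,D',z')$ with $z'\sim\nu_{D'}$. At step $H$ we denote $D'$ by $D_{H+1}$.

To analyze the debt, write $U=\langle a,\theta_h^*\rangle/c_h\in[-1,1]$. Separating the first coordinate gives $U=U_0+\langle p,w_h\rangle$, where $|U_0|\le A/\Theta=\gamma/S$, and $p$ is determined by $a$ and satisfies $\|p\|\le1$. By the mean value theorem, $G=c_h\sigma'(x)(1-U)$ for some $x$ as in (2). Replacing $\sigma'(x)$ by $\sigma'(z)$ changes $G/c_h$ by at most $2\gamma$, and then dropping $U_0$ changes it by at most $\gamma$. Hence
$$\frac{D'-D}{c_h}=-4\gamma\operatorname{sgn}(D)-\sigma'(z)\langle p,w_h\rangle+e,\qquad|e|\le3\gamma.\tag3$$
In particular, $|D'-D|\le(7\gamma+S)c_h\le2Sc_h$. So the next state lies in the state space, and $|D_{H+1}|\le4S\tau\le1/4$.

**Rewards.** We have $Q_h(s,a)=\sigma(z)-c_hK(s)-D'$. Define the mean rewards by
$$r(s,a)=\sigma(z)-c_hK(s)-\begin{cases}\int\sigma\,d\nu_{D'}&\text{if }h<H,\\ D'&\text{if }h=H.\end{cases}\tag4$$
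Then $Q_h=r+\mathbb E[V_{h+1}(s')]$ for $h<H$, and $Q_H=r$. By backward induction, $Q_h=Q_h^*$.

Let $\Gamma=c_1K(s_1)+\mu\sum_{h=2}^Hc_h$, which does not depend on $w$. Since $0<K(s_1)\le2S$, $\mu\le S$ and $\sum_{h=2}^Hc_h=\tau(1-q^{H-1})$, we have $\mu\tau/2\le\Gamma\le1/4$. The reward distributions are as follows.

- In case (a), let $R_h=r(s_h,a_h)$ for $h<H$. Let $R_H=\chi-(\frac12-\Gamma)+\sigma(z_H)-c_HK(s_H)$, where $\chi$ is Bernoulli with mean $\frac12-\Gamma-D_{H+1}\in[0,1]$.
- In case (b), let $R_h\in\{-\Lambda,\Lambda\}$ have mean $r(s_h,a_h)$, and be independent of the next state given $(s_h,a_h)$.

In both cases the means agree with (4), and $|R_h|\le\Lambda$. Thus each $w$ defines an MDP of $\mathcal C(\sigma,\Lambda)$ with identical action sets. In this MDP, let $\Delta_w(\pi)=\mathbb E^\pi|D_{H+1}|$.

**Lemma 6.** *For every policy $\pi$ and uniformly random $w$,*
$$\mathbb E_w[\Delta_w(\pi)]\le\delta_0:=2^{-H/m}+H\exp\Big(-\frac{\gamma^2km}{8S^2}\Big).$$

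*Proof.* We use a drift argument in the style of Hajek (1982). The history up to $(s_h,a_h)$ is independent of $w_h$, so we may draw $w_h$ after $a_h$ is chosen. Let $N_h=-\sigma'(z_h)\langle p_h,w_h\rangle$ be the middle term of (3). Conditionally on that history and on $w_1,\dots,w_{h-1}$, Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda N_h}\le e^{\lambda^2S^2/(2k)}\qquad\text{for all }\lambda\in\mathbb R.\tag5$$

Let $X_h=D_h/c_h$ and $F_h=(D_{h+1}-D_h)/c_h$. Then
$$X_1=0,\qquad X_{h+1}=(1+1/m)(X_h+F_h),\qquad|F_h|\le2S.$$
Put $b=\gamma m/4$, so that $b\ge8S$. If $|X_h|\le b$, then $|X_h+F_h|/m\le\gamma/2$. Together with (3), this gives
$$X_{h+1}-X_h\le N_h-\frac\gamma2\ \text{ if }0<X_h\le b,\qquad X_{h+1}-X_h\ge N_h+\frac\gamma2\ \text{ if }-b\le X_h<0.$$

Suppose that $T\le H+1$ is the first index with $|X_T|>b$, and that $X_T>b$. Let $i<T$ be the last index with $X_i\le0$. Then $X_{i+1}\le4S\le b/2$, and $0<X_h\le b$ for $i<h<T$. Therefore
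$$\sum_{h=i+1}^{T-1}(N_h-\gamma/2)>b/2.$$
Take $\lambda=\gamma k/S^2$. By (5), for each fixed $i$ the process $\exp\big(\lambda\sum_{h=i+1}^j(N_h-\gamma/2)\big)$, $j\ge i$, is a nonnegative supermartingale starting at $1$. By the maximal inequality, it exceeds $e^{\lambda b/2}$ with probability at most $e^{-\lambda b/2}$. The case $X_T<-b$ is symmetric. A union bound over $i$ and the sign gives
$$\mathbb P\Big(\max_{h\le H+1}|X_h|>b\Big)\le2H\exp\Big(-\frac{\gamma^2km}{8S^2}\Big).$$
On this event we use $|D_{H+1}|\le1/4$. On its complement, $|D_{H+1}|\le bc_{H+1}=\gamma\tau q^H/4\le2^{-H/m}$. ∎

**Lemma 7.** *There is a distribution $P_0$ such that, for all $w$ and $\pi$, the law of the feedback from one trajectory is within total variation distance $\Delta_w(\pi)$ of $P_0$. Moreover, $J^*-J(\pi)\ge\Gamma-\Delta_w(\pi)$.*

*Proof.* The action sets are the same on every trajectory, so only the rewards matter.

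In case (a), along any trajectory we have $\int\sigma\,d\nu_{D_{h+1}}=\sigma(z_{h+1})$ for $h<H$, and $K(s_h)=\mu$ for $h\ge2$. The rewards therefore telescope to $\sum_hR_h=\chi$. This is a Bernoulli variable with mean $\frac12-\Gamma-\mathbb E^\pi[D_{H+1}]$. Take $P_0$ to be the Bernoulli law with mean $\frac12-\Gamma$.

In case (b), replace $R_H$ by a variable $\tilde R_H\in\{-\Lambda,\Lambda\}$ with conditional mean $\sigma(z_H)-c_HK(s_H)$. The two can be coupled so that they differ with probability $\Delta_w(\pi)/(2\Lambda)$.

The reward $R_1$ has the fixed mean $\frac12-c_1K(s_1)-\bar v$. For $2\le h<H$, the mean reward $\sigma(z_h)-c_hK(s_h)-\bar v$ does not depend on $a_h$. Given $D_h$ and the earlier rewards, $z_h$ has law $\nu_{D_h}$. Hence
$$\mathbb E[R_h\mid R_1,\dots,R_{h-1}]=-\mu c_h,\qquad\text{and likewise}\qquad\mathbb E[\tilde R_H\mid R_1,\dots,R_{H-1}]=\bar v-\mu c_H.$$
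A law on $\{-\Lambda,\Lambda\}$ is determined by its mean. So $(R_1,\dots,R_{H-1},\tilde R_H)$ has a product law $P_0$ that depends on neither $w$ nor $\pi$.

Finally, $\sum_hG_h=D_{H+1}+\sum_hc_hK(s_h)$, and the last sum has mean $\Gamma$. The second claim follows from (1). ∎

**Proof of Theorem 2.** Consider a learner that uses at most $n$ trajectories, and draw $w$ uniformly. In a reference experiment, answer every query of the learner with an independent sample from $P_0$. Its policies $\pi_1,\dots,\pi_n$ and its output $\hat\pi$ in that experiment are independent of $w$.

Couple the real and reference experiments using the same internal randomness, and couple each answer optimally as long as the two histories agree. By Lemmas 6 and 7, the experiments differ with probability at most $\sum_i\mathbb E[\Delta_w(\pi_i)]\le n\delta_0$.

Let $\epsilon_0=\mu\tau/4\le\Gamma/2$. If $\hat\pi$ is $\epsilon_0$-optimal, then $\Delta_w(\hat\pi)\ge\epsilon_0$ by Lemma 7. By Lemma 6 and Markov's inequality, this has probability at most $\delta_0/\epsilon_0$. Success with probability $1/2$ in the real experiment therefore requires
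$$n\ge\frac1{2\delta_0}-\frac1{\epsilon_0}.$$
Our choice of $m$ gives $H/m=\min\{\gamma H/(32S),\sqrt{kH}\}$ and $km\ge\sqrt{kH}$, where $k\ge d/2$. Since $\sqrt{kH}\ge\sqrt H$, the factor $H$ in $\delta_0$ is absorbed by the exponential once $H\ge H_0$. The theorem follows for small enough $c$ and large enough $H_0$. ∎

**Proof of Proposition 3.** Define $\mu$ and $\gamma$ by $\mu+4\gamma=\sigma'(0)$ and $\mu-4\gamma=\sigma'(1/2)$. Let $S=1/4$ and $k=1$, and define $m$ and $c_h$ as above, with a small absolute constant $\tau$. Take $\theta_h^*=w_h\in\{\pm1\}$ and $\rho_h=c_h$.

The states are pairs $(h,D)$ with $|D|\le2S\sum_{j<h}c_j$, starting from $(1,0)$. Let $\varphi(s)=1/2$ if $D>0$, and $\varphi(s)=0$ otherwise. Define $Q_h$, $V_h$ and $G$ from the features as before. The transition is $D'=D+G-\mu c_h$, and the mean reward is $Q_h(s,a)-V_{h+1}(s')$, with $V_{H+1}=0$. Thus $Q_h=Q_h^*$.

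We have $G=\sigma'(x)(c_h-aw_h)$ for some $x$ within $\tau$ of $w_h\varphi(s)$. Since $\sigma'$ is even, $|\sigma'(x)-\sigma'(\varphi(s))|\le\gamma$ when $\tau$ is small. So (3) holds with $z=\varphi(s)$, except that the sign at $D=0$ is reversed. The proof of Lemma 6 does not use that sign, so the lemma still holds.

Put $\Gamma=\mu\sum_{h\le H}c_h\ge\mu\tau/2$. Along any trajectory the mean rewards sum to $\sigma(c_1)-\Gamma-D_{H+1}$, which lies in $[0,1]$ for small $\tau$. The first $H-1$ of them sum to
$$\sigma(c_1)-\mu\sum_{h<H}c_h-D_H-V_H(s_H),$$
which is a function of $s_H$. Make these rewards deterministic. Let $R_H$ be a Bernoulli variable with mean $\sigma(c_1)-\Gamma-D_{H+1}$, minus that function of $s_H$. The total reward is then this Bernoulli variable, so the conclusions of Lemma 7 hold. The proof of Theorem 2 now applies with $k=1$. ∎

## Appendix B. Proof of Theorem 4

Let $g_h(a)=\ell(\rho_h\Theta-\langle a,\theta_h^*\rangle)$. On $B_2(\rho_h)$, this affine function has minimum $0$ and maximum at most $2\ell\Lambda\rho_h$. By the mean value theorem, at every state,
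$$g_h(a_h)\le G_h\le\kappa\,g_h(a_h).\tag6$$

Fix a block $I_i$, and suppose that the actions already fixed after it satisfy $\sum_hg_h(a_h)\le T_{i-1}$. Let $g(x)=\sum_{h\in I_i}g_h(x_h)$, and let $x^*$ be a feasible point with $g(x^*)=0$. Let $f^*$ be $J^*$ minus the expected sum of the gaps before $I_i$. This number does not depend on $x$, so (1) and (6) give
$$g(x)\le f^*-f(x)\le\kappa\,(g(x)+T_{i-1}).\tag7$$

**Lemma 8.** *Suppose that $P$ is compact and convex, $x^*\in P$, $g\le M$ on $P$, and $tM>T_{i-1}$. Let $N=\lceil t^{-dm}\log(1/\delta')\rceil$. Except with probability $\delta'$, if the estimates are accurate, then the updated set is compact and convex, contains $x^*$, and satisfies $g\le M/2$.*

*Proof.* The set $(1-t)x^*+tP$ lies in $P$ and has relative volume at least $t^{dm}$. Except with probability $\delta'$, it contains a sampled point $x^\circ$. Then $g(x^\circ)\le tM$.

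Put $\alpha=\kappa tM=M/13$, so that the estimates have error at most $\alpha/2$. By (7), the estimate at $x^\circ$ is at least $f^*-5\alpha/2$, and every estimate is at most $f^*+\alpha/2$. Hence $x^\circ\in W$, and the updated set contains $x^*$.

Every point used to form $W$ has estimate at least $f^*-11\alpha/2$, and so has value at least $f^*-6\alpha$. By (7) and affinity, $g\le6\alpha$ on $W$. If $(1-t)x+tx'\in W$ with $x,x'\in P$, then $g(x')\ge0$ gives
$$g(x)\le\frac{6\alpha}{1-t}\le\frac M2.$$
Finally, the updated set is a projection of the compact convex set $\{(x,x')\in P^2:(1-t)x+tx'\in W\}$. ∎

**Proof of Theorem 4.** At the start of each block, $P$ is compact and convex, contains $x^*$, and satisfies $g\le M$. If no iteration fails, Lemma 8 shows that the loop ends with $g\le13\kappa T_{i-1}$ on $P$. The actions fixed so far then satisfy
$$\sum_hg_h(a_h)\le(13\kappa+1)T_{i-1}\le T_i.$$
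By induction over the blocks, together with (1) and (6), the output has suboptimality at most $\kappa T_B=\epsilon$.

There are at most $n_0=B\lceil\log_2(2+2\ell\Lambda/T_0)\rceil$ iterations. Take $\delta'=\delta/(2n_0)$. The required accuracy always satisfies $M/26\ge T_0/2$. By Hoeffding's inequality, $\mathcal O(H^2T_0^{-2}\log(2N/\delta'))$ trajectories per point make all estimates of one iteration accurate, except with probability $\delta'$. The total failure probability is at most $\delta$, and the number of trajectories is
$$\mathcal O\big(n_0NH^2T_0^{-2}\log(2N/\delta')\big).$$
Now substitute $T_0^{-1}=\kappa(14\kappa)^B/\epsilon$, $B\le\sqrt{dH}+1$ and $dm\le\sqrt{dH}+d$. The factors polynomial in $d$ and $H$ are absorbed by the exponential. ∎

## Appendix C. Proof of Theorem 5

If $\Theta=0$, every policy is optimal, so assume $\Theta>0$. Let $\eta\le1$, and fix a grid point $\xi$ with $|\xi-\Theta|\le\eta$. Fix a step $h$ and condition on $\hat u_1,\dots,\hat u_{h-1}$. Expectations are over $u$ and one exploration trajectory. In this appendix we write $\rho_j=\rho(s_j)$ and $t_j=\rho_1+\dots+\rho_j\le1$.

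**Lemma 9.** *In each case of Theorem 5, one can construct a statistic $Y$ of the feedback from one trajectory such that $|Y|\le CH$ and*
$$\big\|\mathbb E[Yu]-\mathbb E[Q_h^*(s_h,a_h)\,u]\big\|\le CH\sqrt\eta.$$
*For a general link, the construction uses $\mathrm{poly}(d,H,1/\eta,\log(1/\delta'))$ preliminary trajectories and succeeds with probability at least $1-\delta'$.*

*Proof.* **Affine Link.** If $\sigma(z)=b_0+bz$, then $G_j=b\Theta\rho_j$ for $j>h$. Take
$$Y=\sum_{j=1}^HR_j+b\xi(t_H-t_h).$$
The rewards before step $h$ are independent of $u$, which has mean zero. By (1), the bias is at most $b\eta$.

**Exponential Link.** If $\sigma(z)=b_0+b_1e^{bz}$, then $V_j^*(s)-b_0=e^{b\Theta\rho(s)}(Q_j^*(s,0)-b_0)$. On an exploration trajectory, for $h\le j<H$, the Bellman equation therefore reads
$$Q_j^*(s_j,a_j)-b_0=\mathbb E\big[R_j+e^{b\Theta\rho_{j+1}}\big(Q_{j+1}^*(s_{j+1},a_{j+1})-b_0\big)\,\big|\,s_j,a_j\big].$$
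Unrolling this recursion shows that, when $\xi=\Theta$, the statistic
$$Y=\sum_{j=h}^He^{b\xi(t_j-t_h)}R_j+b_0\big(1-e^{b\xi(t_H-t_h)}\big)$$
has conditional mean $Q_h^*(s_h,a_h)$. For $\xi\in[0,\Lambda]$, it is bounded by $CH$ and is $CH$-Lipschitz in $\xi$. So the bias is at most $CH\eta$.

**General Link.** Let $\beta=1+\max_{[-\Lambda,\Lambda]}|\sigma''|$, and set
$$\lambda=\frac{4\beta\Lambda}\ell,\qquad\omega_j=e^{\lambda t_j}-e^{\lambda t_{j-1}}.$$
Then $\omega_j\ge\lambda\rho_j$ and $\sum_j\omega_j\le e^\lambda$. We first show that all nonnegative numbers $y_1,\dots,y_H$ satisfy
$$\sum_j\omega_jy_j\sum_{i>j}\rho_iy_i\le\frac2\lambda\sum_j\omega_jy_j^2.\tag8$$
Define $f(t)=e^{\lambda t/2}y_j$ for $t\in(t_{j-1},t_j]$, and $f=0$ elsewhere. The right side of (8) equals $2\int f^2$. The left side is at most
$$\lambda\iint_{t'>t}f(t)f(t')e^{-\lambda(t'-t)/2}\,dt\,dt'\le\frac\lambda2\iint_{t'>t}\big(f(t)^2+f(t')^2\big)e^{-\lambda(t'-t)/2}\,dt\,dt'=2\int f^2.$$
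This proves (8).

For $\vartheta=(\vartheta_{h+1},\dots,\vartheta_H)\in B_2(\Lambda)^{H-h}$, let $z_j(\vartheta)=\langle\varphi(s_j),\vartheta_j\rangle$ and define
$$Y_j(\vartheta)=\sum_{i\ge j}R_i+\sum_{i>j}\big[\sigma(z_i(\vartheta)+\xi\rho_i)-\sigma(z_i(\vartheta))\big]\qquad(j\ge h),$$
$$\Psi_j(\vartheta)=\mathbb E\big[\omega_j\,\varphi(s_j)\big(\sigma(z_j(\vartheta))-Y_j(\vartheta)\big)\big]\qquad(j>h).$$
By Assumption 2, all arguments of $\sigma$ lie in $[-\Lambda,\Lambda]$. The variable $Y_j(\theta^*)$ differs from $\sum_{i\ge j}R_i+\sum_{i>j}G_i$ by at most $L\eta$. Since $\omega_j$ is determined by the history up to $s_j$, and $a_j=0$ for $j>h$, equation (1) gives
$$\sum_{j>h}\|\Psi_j(\theta^*)\|\le e^\lambda L\eta.$$

Let $\hat\Psi_j$ be the empirical version of $\Psi_j$ on the preliminary trajectories, and let $\hat\vartheta$ minimize $\sum_j\|\hat\Psi_j\|$. The integrands are bounded by $CH$ and are $C$-Lipschitz for the distance $\max_j\|\vartheta_j-\vartheta_j'\|$. Take a net of radius $c\eta/H$ and size $(CH/\eta)^{dH}$, and apply Hoeffding's inequality to each coordinate at each point of the net. With the stated number of trajectories, this gives
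$$\sup_\vartheta\sum_j\|\hat\Psi_j(\vartheta)-\Psi_j(\vartheta)\|\le\eta$$
with probability at least $1-\delta'$. On that event, $\sum_j\|\Psi_j(\hat\vartheta)\|\le(e^\lambda L+2)\eta$.

Now fix $\hat\vartheta$, and on a fresh trajectory put $y_j=|z_j(\hat\vartheta)-z_j(\theta^*)|$ for $j>h$ and $y_j=0$ otherwise. The map $z\mapsto\sigma(z+\xi\rho_i)-\sigma(z)$ is $\beta\Lambda\rho_i$-Lipschitz on the relevant interval. Using $\sigma'\ge\ell$, and then (8), we obtain
$$
\begin{aligned}
C\eta&\ge\sum_{j>h}\big\langle\Psi_j(\hat\vartheta)-\Psi_j(\theta^*),\,\hat\vartheta_j-\theta_j^*\big\rangle\\
&\ge\mathbb E\Big[\ell\sum_j\omega_jy_j^2-\beta\Lambda\sum_j\omega_jy_j\sum_{i>j}\rho_iy_i\Big]\\
&\ge\frac\ell2\,\mathbb E\sum_j\omega_jy_j^2\;\ge\;\frac{\ell\lambda}2\,\mathbb E\sum_j\rho_jy_j^2.
\end{aligned}
$$
Since $\sum_j\rho_j\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_j\rho_jy_j\le C\sqrt\eta$. Take $Y=Y_h(\hat\vartheta)$. Then $|Y|\le CH$ and
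$$\mathbb E\Big|Y-\sum_{j\ge h}R_j-\sum_{j>h}G_j\Big|\le L\eta+\beta\Lambda\,\mathbb E\sum_j\rho_jy_j\le C\sqrt\eta.$$
The claim follows from (1). ∎

**Proof of Theorem 5.** Let $v=d\,\mathbb E[Q_h^*(s_h,\rho_hu)\,u]$. The vector $u$ is independent of $s_h$, and $Q_h^*$ depends on it only through $x=\langle u,\theta_h^*\rangle$. By symmetry, $v=\alpha\theta_h^*$ for a scalar $\alpha$. With $z=\langle\varphi(s_h),\theta_h^*\rangle$,
$$\alpha\Theta^2=d\,\mathbb E\big[x\,(\sigma(z+\rho_hx)-\sigma(z))\big]\ge d\,\ell\,\mathbb E[\rho_h]\,\mathbb E[x^2]=\ell\,\mathbb E[\rho_h]\,\Theta^2.$$
Thus $\alpha\ge\ell\,\mathbb E[\rho_h]$.

Choose $\eta=(c\epsilon/(dH^2))^2$, and choose $\delta'$ to be $\delta/(4H)$ divided by the number of grid points. By Lemma 9 and Hoeffding's inequality, polynomially many fresh trajectories give $\|\hat v-v\|\le\epsilon/(4\kappa H)$, except with probability $2\delta'$.

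The completed candidate induces the same law of $s_h$ as the exploration at step $h$. Its expected gap at that step therefore satisfies
$$\mathbb E[G_h]\le L\,\mathbb E[\rho_h]\big(\Theta-\langle\hat u_h,\theta_h^*\rangle\big)\le\kappa\big(\|v\|-\langle\hat u_h,v\rangle\big)\le2\kappa\|\hat v-v\|\le\frac\epsilon{2H}.$$
By (1) and a union bound over $h$, the candidate for this $\xi$ is $\epsilon/2$-optimal with probability at least $1-\delta/2$.

There are at most $1+\Lambda/\eta$ candidates. Polynomially many further trajectories estimate all their values to within $\epsilon/4$, with probability at least $1-\delta/2$. The selected policy is then $\epsilon$-optimal. ∎
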